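\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\ctx}{\mathrm{ctx}}
\newcommand{\poly}{\mathrm{poly}}

\begin{document}

\title{Reversible Hidden Markov Models Are Learnable in Polynomial Time without Rank, Separation or Mixing Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hidden Markov models (HMMs) can be learned efficiently when their transition and emission matrices are well conditioned, whereas the general problem is as hard as learning noisy parities. We show that reversibility of the hidden chain can replace these conditions. Consider any stationary reversible HMM with $m$ output symbols and $k$ hidden states, each of stationary probability at least $1/\kappa$. From independent sequences of length $2T+1$, we learn the law of $T$ consecutive symbols to total variation error $\epsilon$ in time polynomial in $\kappa$, $m$, $T$, and $1/\epsilon$. The emissions are arbitrary, the transition matrix may be singular or reducible, and no conditional queries are made. It follows that sequences of length $O(\epsilon^{-1}\log k)$ suffice to learn, in polynomial time, a next-symbol predictor whose log loss is within $\epsilon$ of optimal at every time. For small constant $\epsilon$, this length is optimal up to a constant factor. The main step is a convex program that stabilizes a filter whose operators are known only on a subspace. It keeps the estimation error from compounding as the horizon grows.
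\end{abstract}

\section{Introduction}
\subsection{Background}
A hidden Markov model (HMM) produces a sequence over an alphabet of size $m$ by running an unobserved Markov chain on $k$ states and emitting a random symbol from each visited state. Polynomially many sample sequences determine the law of the output approximately, but finding that law can be hard. Mossel and Roch \cite{mr} showed that the problem contains learning parities with noise.

Efficient algorithms therefore rely on additional structure. Spectral and moment methods \cite{mr,hkz,ahk} require transition and emission matrices of rank $k$, and their cost grows as the smallest singular values decrease. In particular, they need $m\ge k$. Smaller alphabets have been treated for generic or randomly perturbed parameters \cite{hgkd,bcpv} and for sparse, well-conditioned transitions with little mass on short cycles \cite{sklv17}. Other work strengthens the access to the model. If the learner may sample continuations of prefixes of its choice, then every HMM is learnable in polynomial time \cite{lm}; see also \cite{kkmz}.

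The length of the training sequences matters as well. Sharan et al.\ \cite{sklv18} proved that the last $O(\epsilon^{-1}\log k)$ symbols suffice to predict the next one with excess log loss $\epsilon$. Tabulating such a predictor costs $m^{O(\epsilon^{-1}\log k)}$. They also gave evidence, based on the hardness of refuting random constraint satisfaction problems, that this cost is unavoidable for general HMMs.

\subsection{Motivation}
These results leave open which HMMs without rank conditions can be learned efficiently from ordinary samples; this boundary is the subject of \cite{sklv17}. In the hard instances of \cite{mr}, the hidden chain passes through a sequence of layers in one direction. We ask whether the problem remains hard when {\em the hidden chain is reversible}.

Reversible HMMs include random walks on unknown undirected graphs observed through noisy vertex labels, and they are used to model molecular dynamics \cite{mrskp}. The identity transition matrix gives mixtures of discrete distributions observed in batches \cite{rss}. Block-diagonal transition matrices give the reversible case of mixtures of Markov chains \cite{ktt}. In a mixture, the source is fixed throughout a sequence. In a reversible HMM, it may change at every step, at times that are not observed.

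The obstacle is the growth of errors. Without a lower bound on singular values, the operators that update the posterior of the hidden state can be estimated only on a subspace. Setting them to zero elsewhere can make the update unstable, so that a small error is multiplied at every step. The true update is stable, but it is stable in a norm defined by the hidden states, which need not be identifiable.

\subsection{Contribution}
\subsubsection{Polynomial sample and time complexities}
We prove that every stationary reversible HMM whose stationary probabilities are at least $1/\kappa$ can be learned in total variation in time $\poly(\kappa,m,T,1/\epsilon)$, where $T$ is the horizon (Theorem \ref{thm:main}). One may take $\kappa=k$ for a symmetric transition matrix and $\kappa=k^2$ for a random walk on a simple graph without isolated vertices. The output is an autoregressive model that can be evaluated and sampled efficiently. We know of no earlier polynomial-time algorithm for this class, even for binary outputs. Table \ref{table:0} compares the guarantees. We learn the law of the output and not the parameters, so the lower bound for parameter recovery on random regular graphs in \cite{sklv17} does not apply.

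\begin{table}[ht]
\centering
\small
\caption{Guarantees for learning HMMs ($\sigma$ is a lower bound on the relevant singular values)}\label{table:0}
\begin{tabular}{lllll}
\toprule
Goal & Condition & Access & Time & Reference\\
\midrule
Total variation & rank $k$ & samples & $\poly(k,m,T,1/\epsilon,1/\sigma)$ & \cite{mr,hkz}\\
Total variation & none & conditional queries & $\poly(k,m,T,1/\epsilon)$ & \cite{lm}\\
Total variation & reversible & samples & $\poly(\kappa,m,T,1/\epsilon)$ & Theorem \ref{thm:main}\\
\midrule
Prediction & none & samples & $m^{O(\epsilon^{-1}\log k)}$ & \cite{sklv18}\\
Prediction & reversible & samples & $\poly(\kappa,m,1/\epsilon)$ & Theorem \ref{thm:pred}\\
\bottomrule
\end{tabular}
\end{table}

\subsubsection{Critical sequence length for prediction}
Training sequences of length $O(\epsilon^{-1}\log k)$ suffice to learn, in polynomial time, a predictor that is within $\epsilon$ of the Bayes predictor with unlimited memory. Sequences of length at most $\frac15\log_2k$ do not suffice for $\epsilon=\frac1{10}$, however many of them are given (Theorem \ref{thm:pred}). For small constant $\epsilon$, prediction thus becomes possible and becomes efficient at the same order of length.

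\subsubsection{Upper bound of the error that does not compound}
We increase the horizon one symbol at a time. The estimates for shorter horizons are used only to make the new filter stable. We search for a family of quadratic norms, one for each history, in which the known part of the update almost preserves or decreases length. Such a family exists in which the inverse matrices depend {\em linearly} on the posterior. We can therefore find one by convex optimization, without identifying any hidden state (Theorem \ref{thm:stable}). Given stability, the error of the filter is bounded by a quantity that decreases as we add tests generated by the filter itself. This bound does not contain the errors of the earlier horizons (Theorem \ref{thm:error}).

Several ingredients are known. We use the observable operator description of an HMM \cite{jaeger}. Correlating a function of the past with its mirror image is the idea of reflection positivity \cite{os}. Correlating two parts of a batch plays the same role for mixtures \cite{ksskO,jskdo}. Recursive low-rank compression of moments of growing order appears in \cite{ll,dk}. Making stabilization convex by passing to inverse Lyapunov matrices is classical in control, including for Markov jump systems \cite{befb,cfm}. Our loop, in which a model is either accurate or yields a new test, follows the pattern of \cite{angluin,ks}, and we bound its length by the elliptical potential argument \cite{aps}. The new elements are the posterior-dependent stabilization, its tolerance of rare failures, and the resulting error bound.

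\section{Reversible HMMs and the Learning Algorithm}
\subsection{Reversible HMMs}
Let $\X$ be an alphabet of size $m\ge2$. For a word $w$, let $|w|$ be its length, $\bar w$ its reversal, and $w^-$ the word without its last symbol. The empty word is $\emptyset$. A {\em factor} of $w$ is a block of consecutive symbols. For matrices, $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$ are the operator, Frobenius, and trace norms, and $\dagger$ is the pseudoinverse. We write $\|v\|_Y^2:=v^\top Yv$, and $e_1,\ldots,e_k$ is the standard basis of $\R^k$. Running times count real arithmetic operations and draws from explicit finite distributions. An eigendecomposition of a symmetric matrix counts as polynomially many operations.

Let $(H_j)_{j\in\mathbb Z}$ be a stationary Markov chain on $\{1,\ldots,k\}$, $k\ge2$, with transition matrix $M$ and marginal law $\pi$. Given this chain, the symbols $X_j$ are independent, and $X_j=x$ with probability $O_x(H_j)$. Put $P(w):=\Pr(X_1\cdots X_{|w|}=w)$ and $P(x|a):=P(ax)/P(a)$. Let $P_s$ be the law of $X_1\cdots X_s$.

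Let $\Hs$ be the space of real functions on the hidden states, with $\langle u,v\rangle:=\sum_h\pi(h)u(h)v(h)$. We regard $O_x$ as a multiplication operator. For $w=x_1\cdots x_s$, define
\[
A_x:=MO_x,\qquad A_w:=A_{x_1}\cdots A_{x_s},\qquad g_w:=A_w\one .
\]
Then $g_w(h)=\Pr(X_1\cdots X_s=w\mid H_0=h)$ and $P(w)=\langle\one,g_w\rangle$.

A {\em test} of length $s$ is a function $f\colon\X^s\to[-1,1]$. Its vector is
\[
u(f):=\sum_{w\in\X^s}f(w)g_w=\E[f(X_1\cdots X_s)\mid H_0=\cdot\,],
\]
so $\|u(f)\|\le1$. Moreover, $A_xu(f)$ is the vector of the test $x'w\mapsto 1_{\{x'=x\}}f(w)$, which has length $s+1$.

\subsection{Learning algorithm}
\subsubsection{Conditions and smoothing}\label{sec:cond}
We work under the following conditions.
\begin{enumerate}
\item[(C1)] The hidden chain is reversible: $\pi(h)M(h,h')=\pi(h')M(h',h)$ for all $h,h'$. Equivalently, $M$ is self-adjoint on $\Hs$.
\item[(C2)] The learner knows $k$ and a number $\kappa$ with $\min_h\pi(h)\ge1/\kappa$. In particular, $k\le\kappa$.
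\item[(C3)] The learner receives independent sequences of length $b=2T+1$, where $T\geq1$. We index each of them as $X_{-T}\cdots X_T$.
\end{enumerate}
By (C1), given $H_0$, the sequences $X_{-1}X_{-2}\cdots$ and $X_1X_2\cdots$ are independent and identically distributed. Hence, tests $f,f'$ of lengths $s,s'\le T$ satisfy
\begin{equation}\label{eq:reflect}
\langle u(f),u(f')\rangle=\E\left[f(X_{-1}\cdots X_{-s})\,f'(X_1\cdots X_{s'})\right].
\end{equation}

Given $\epsilon,\delta\in(0,1)$, set
\begin{equation}\label{eq:param}
\gamma:=\frac{\epsilon}{4T},\qquad\beta:=\frac{\gamma^2}{m},\qquad\Lambda:=\frac{100\kappa mT}{\beta^2},\qquad\eta:=\Lambda^{-16},\qquad\nu:=\Lambda^{-26}.
\end{equation}
We first smooth the data. To form one new sequence, cut each gap between adjacent positions independently with probability $\gamma$, and fill each piece from a separate input sequence. Then replace each symbol independently, with probability $\gamma$, by a uniform one. The result is an exact sample from the HMM with transitions $(1-\gamma)M(h,h')+\gamma\pi(h')$ and emissions $(1-\gamma)O_x+\gamma/m$. This HMM satisfies (C1) and (C2), and its law on $T$ symbols is within $2T\gamma=\epsilon/2$ of the original in total variation. Except where the original model is named, all notation now refers to the smoothed model. Thus,
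\begin{equation}\label{eq:smooth}
M(h,h')\ge\gamma\pi(h'),\qquad O_x(h)\ge\gamma/m .
\end{equation}

\subsubsection{Estimates}
An {\em estimate of order $s$} is a procedure that assigns $\hat g_w\in\R^k$ and $\hat P(w)\in\R$ to each $w\in\X^s$. Its error is
\[
\err_s:=\min_R\sum_{w\in\X^s}\left(\|\hat g_w-Rg_w\|+|\hat P(w)-P(w)|\right),
\]
where $R$ ranges over the linear isometries from $\Hs$ to $\R^k$. Let $R_s$ be a minimizer. The algorithm does not know these isometries. For $s=0$, the choice $\hat g_\emptyset=e_1$, $\hat P(\emptyset)=1$ has error $0$.

Let $\mathcal B\subset\R^k$ be the ball of radius $\sqrt\kappa$ about $0$, and let $\mathcal Q$ be the set of probability vectors on $\X$ with all entries at least $\beta$. Using Euclidean projections, define
\begin{equation}\label{eq:normal}
\hat p_a:=\mathrm{proj}_{\mathcal B}\left(\frac{\hat g_{\bar a}}{\hat P(\bar a)}\right),\qquad
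q(\cdot|a):=\mathrm{proj}_{\mathcal Q}\left(\frac{(\hat P(ax))_{x\in\X}}{\hat P(a)}\right).
\end{equation}
A quotient with a nonpositive denominator is read as $0$. The vector $\hat p_a$ estimates $p_a:=g_{\bar a}/P(a)$, the posterior density of the next hidden state with respect to $\pi$. Let $Q_s$ be the law on $\X^s$ whose successive conditional probabilities are given by $q$.

\subsubsection{Iteration and algorithm}
Stage $t$ constructs an estimate of order $t$. The earlier stages provide $\hat p_a$ and $q(\cdot|a)$ for $|a|\le t-2$. The stage keeps a list $f_1,\ldots,f_n$ of tests of length at most $t-1$, where $f_1=1$ has length $0$. One iteration consists of the following four steps, each of which uses fresh data.

\paragraph{Step 1 (operators on a subspace).}
Let $U:=[u(f_1)\cdots u(f_n)]$ and $Z:=[U,(A_xU)_{x\in\X}]$. Estimate the Gram matrix $G:=Z^*Z$ by an empirical mean $\hat G$, using \eqref{eq:reflect}. Let $\tilde G$ be a positive semidefinite matrix of rank at most $k$ that is nearest to $\hat G$ in Frobenius norm. Factor it as $\tilde G=\tilde Z^\top\tilde Z$, where $\tilde Z=[\tilde U,(\tilde U_x)_{x\in\X}]$ has $k$ rows.

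Let $\Pi$ be the orthogonal projection onto the left singular vectors of $\tilde U$ with singular value at least $1$, and put $\Pi^\perp:=I-\Pi$. Let $\tilde\one$ be the first column of $\tilde U$, and define
\[
\tilde A_x:=\tilde U_x(\Pi\tilde U)^\dagger,\qquad\tilde A:=[\tilde A_x]_{x\in\X}\in\R^{k\times mk}.
\]
Note that $\tilde A_x=\tilde A_x\Pi$. We say that Step 1 {\em succeeds} if $\|RZ-\tilde Z\|_F\le\nu/2$ for some isometry $R\colon\Hs\to\R^k$.

\paragraph{Step 2 (norms).}
Let $\mathcal L$ be the set of families $L=(L_{s,x})_{0\le s\le t-2,\,x\in\X}$ of linear maps from $\R^k$ to the symmetric $k\times k$ matrices, each having Frobenius norm at most $\kappa$ as a three-way array. For $|a|\le t-2$, put
\[
Y(\emptyset):=I,\qquad Y(ax):=\frac{L_{|a|,x}(\hat p_a)}{q(x|a)} .
\]
Let $\ell(L;a)$ be the least $\ell\ge0$ such that
\begin{gather}
\tilde A^\top Y(a)\tilde A\preceq\bigoplus_{x\in\X}q(x|a)\,\Pi Y(ax)\Pi+\ell I,\label{eq:lmi1}\\
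(\beta-\ell)I\preceq Y(ax)\preceq(\kappa+\ell)I\qquad(x\in\X).\label{eq:lmi2}
\end{gather}
Minimize the convex function $\Phi(L):=\sum_{s=0}^{t-2}\E_{a\sim P_s}[\ell(L;a)]$ over $\mathcal L$ by the projected stochastic subgradient method. Step 2 {\em succeeds} if its output satisfies $\Phi(L)\le\min_{\mathcal L}\Phi+\eta$. For $t=1$, this step is empty.

\paragraph{Step 3 (filter).}
Call a word $a$ {\em good} if $|a|\le t-2$ and $\ell(L;a)\le1/\Lambda$. The {\em context} of a word is defined by $\ctx(\emptyset):=\emptyset$ and
\[
\ctx(zx):=\begin{cases}\ctx(z)x&\text{if $\ctx(z)$ is good},\\ \emptyset&\text{otherwise}.\end{cases}
\]
For $|z|\le t-1$ and $a=\ctx(z)$, define
\begin{equation}\label{eq:B}
B_x(z):=\begin{cases}Y(ax)\,(\Pi Y(ax)\Pi)^\dagger\tilde A_x^\top&\text{if $a$ is good},\\ \tilde A_x^\top&\text{otherwise}.\end{cases}
\end{equation}
In both cases, $\Pi B_x(z)=\tilde A_x^\top$. At a good context, the remaining component is the one that minimizes the norm $\|\cdot\|_{Y(ax)^{-1}}$. Put $B_{z,\emptyset}:=I$ and $B_{z,cx}:=B_x(zc)B_{z,c}$. The {\em candidate estimate} of this iteration is
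\[
\hat g_w:=B_{\emptyset,w}^\top\tilde\one,\qquad\hat P(w):=\langle\tilde\one,\hat g_w\rangle\qquad(w\in\X^t).
\]

\paragraph{Step 4 (new test).}
Let $Q^z$ be the law of a random continuation of $z$ in which the symbol following a history $z'$ is drawn from $q(\cdot|\ctx(z'))$ if $|\ctx(z')|\le t-2$, and uniformly otherwise. Draw $(s,j,i)$ uniformly from
\[
\mathcal I:=\{(s,j,i)\colon 1\le s\le t,\ 0\le j\le t-s,\ 1\le i\le k\}.
\]
Draw $z\sim P_s$ and a continuation $c$ of length $j$ from $Q^z$. Append to the list the test
\[
f_{n+1}(w):=\mathrm{sign}\,\langle\tilde\one,B_{z,cw}\Pi^\perp e_i\rangle\qquad(w\in\X^{t-s-j}).
\]

Algorithm \ref{algo:1} assembles these steps. We choose the sample sizes in Steps 1 and 2 according to Lemmas \ref{lem:step1} and \ref{lem:step2}(i), and we let $N$ be the least positive integer with
\begin{equation}\label{eq:N}
\frac{10k\log(N+2)}{N}\le\frac{\delta\nu^4}{2T}.
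\end{equation}

\begin{algorithm}[ht]
\caption{Learning a reversible HMM}\label{algo:1}
\begin{algorithmic}[1]
\REQUIRE $k$, $\kappa$, $T$, $\epsilon$, $\delta$, and smoothed sequences of length $2T+1$
\ENSURE the law $Q_T$ defined by \eqref{eq:normal}
\FOR{$t=1,\ldots,T$}
\STATE start a new list with $f_1=1$
\FOR{$n=1,\ldots,N$}
\STATE perform Steps 1--4
\ENDFOR
\STATE keep the candidate of a uniformly random iteration as the estimate of order $t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Our Results}
\subsection{Stability of the filter}
We begin by bounding long products of the matrices \eqref{eq:B}.

\begin{theorem}[Stability of the filter]\label{thm:stable}
Assume (C1)--(C3). Consider an iteration of stage $t$ in which Steps 1 and 2 succeed, and suppose that $\err_s\le\eta$ for all $s<t$. Let $|z|+j\le t-1$, and let $C$ be a continuation of length $j$ drawn from $Q^z$. Then, for all $v\in\R^k$,
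\[
\left(\E\left[\left(\frac{\|B_{z,C}v\|}{Q^z(C)}\right)^{4/3}\right]\right)^{3/4}\le\Lambda^4\|v\|.
\]
In particular, $\sum_{c\in\X^j}\|B_{z,c}v\|\le\Lambda^4\|v\|$.
\end{theorem}

The bound in Theorem \ref{thm:stable} is polynomial in the horizon. It holds for every history $z$ and every vector $v$, including histories on which the earlier estimates are wrong and directions that the data have not resolved.

\subsection{Upper bound of the estimation error}
Stability lets us bound the error of a candidate by the part of the new test that lies outside the known subspace.

\begin{theorem}[Upper bound of the estimation error]\label{thm:error}
Under the hypotheses of Theorem \ref{thm:stable}, let $R$ be the isometry of Step 1, and put
\[
\Delta:=\E\left[\|\Pi^\perp R\,u(f_{n+1})\|^2\right],
\]
where the expectation is over Step 4 only. Then the candidate estimate has error at most $\Lambda^9(\nu+\Delta^{1/4})$.
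\end{theorem}

The accuracy $\eta$ of the earlier stages is a hypothesis of Theorem \ref{thm:error}, but it does not occur in the bound. Moreover, $\Delta$ cannot remain large for many iterations, because all test vectors lie in a space of dimension $k$. Each stage can therefore reach the same accuracy as the preceding one.

\subsection{Sample and time complexities}
Applying Theorem \ref{thm:error} at each stage gives our main result.

\begin{theorem}[Polynomial-time learning of reversible HMMs]\label{thm:main}
Assume (C1)--(C3), and let $\epsilon,\delta\in(0,1)$. Algorithm \ref{algo:1} uses $\poly(\kappa,m,T,1/\epsilon,1/\delta)$ sequences and time. With probability at least $1-\delta$, its output $Q_T$ is within total variation distance $\epsilon$ of the law of $X_1\cdots X_T$ in the original HMM. The conditional probabilities of $Q_T$ can be evaluated within the same time bound.
\end{theorem}

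The degree of the polynomial is an absolute constant. The bound involves no singular value, spectral gap, or distance between emission distributions.

\subsection{Critical sequence length for prediction}
For the original HMM, let $h_n$ be the conditional entropy of $X_{n+1}$ given $X_1\cdots X_n$, in nats. A predictor $r$ assigns a distribution $r(\cdot|a)$ on $\X$ to every word $a$. We call it {\em $\epsilon$-optimal} if
\[
\E[-\log r(X_{n+1}|X_1\cdots X_n)]\le h_n+\epsilon\qquad\text{for all }n\ge0 .
\]

\begin{theorem}[Sequence length needed for prediction]\label{thm:pred}
\leavevmode
\begin{enumerate}
\item[{\em (i)}] Assume (C1) and (C2), and let $\epsilon,\delta\in(0,1)$. From independent sequences of length $b=2\lceil2\epsilon^{-1}\log k\rceil+1$, an efficiently computable $\epsilon$-optimal predictor can be learned with probability at least $1-\delta$, using $\poly(\kappa,m,1/\epsilon,1/\delta)$ sequences and time.
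\item[{\em (ii)}] Let $k$ be a power of two, and let $b\le\frac15\log_2k$. For every learner that receives any number of independent sequences of length $b$, there is an HMM satisfying (C1) and (C2), with $\kappa=k$ and $m=4\log_2k$, for which the learner's output is $\frac1{10}$-optimal with probability at most $k^{-1/10}$.
\end{enumerate}
\end{theorem}

For each fixed $\epsilon\le\frac1{10}$, Theorem \ref{thm:pred} places the critical length at $\Theta(\log k)$. Part (i) combines Theorem \ref{thm:main} with the short-memory argument of \cite{sklv18}. Part (ii) uses the standard construction of limited independence from linear codes.

\section{Conclusion and future work}
We showed that stationary reversible HMMs can be learned in total variation from ordinary samples, in time polynomial in the alphabet size, the horizon, the inverse accuracy, and the inverse of the smallest stationary probability. Reversibility enters in two ways. It makes inner products of hidden-state vectors observable, and it turns estimates for reversed words into the posteriors needed to stabilize the filter.

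The algorithm is improper: its output need not be an HMM. Its polynomial has a large degree, and we make no claim of practical efficiency. It remains open whether $\kappa$ can be replaced by $k$ when some states are very rare, and how far the result extends to chains that are only approximately reversible.

\appendix
\section{Appendix}
\subsection{Lemmas}
Condition (C2) gives, for all $v\in\Hs$ and all nonnegative $u\in\Hs$,
\begin{equation}\label{eq:norms}
\|v\|_\infty\le\Big(\sum_hv(h)^2\Big)^{1/2}\le\sqrt\kappa\|v\|,\qquad\|u\|_\infty\le\kappa\langle\one,u\rangle,\qquad\|u\|\le\sqrt\kappa\langle\one,u\rangle .
\end{equation}
Put $\alpha_a:=A_a^*\one$. Then $\alpha_{ax}=A_x^*\alpha_a$ and $\langle\one,\alpha_a\rangle=P(a)$.

\begin{lemma}\label{lem:basic}
For every word $a$ and symbol $x$, the following hold.
\begin{enumerate}
\item[{\em (i)}] $P(\bar a)=P(a)$ and $\alpha_{ax}=P(a)O_xp_a$.
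\item[{\em (ii)}] $\|p_a\|\le\sqrt\kappa$, $P(x|a)\ge\beta$, and $\beta\le\alpha_a/P(a)\le\kappa$ pointwise.
\item[{\em (iii)}] $\|A_x\|\le1$ and $\|A_a^*\|\le\kappa P(a)$.
\item[{\em (iv)}] For every family $(u_x)_{x\in\X}$ in $\Hs$, with squares taken pointwise,
\[
\Big\langle\alpha_a,\Big(\sum_xA_xu_x\Big)^2\Big\rangle\le\sum_x\langle\alpha_{ax},u_x^2\rangle .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By (C1), $A_x^*=O_xM$. Since $M\one=\one$, for $a=x_1\cdots x_s$ we have $M\alpha_a=MO_{x_s}\cdots MO_{x_1}\one=g_{\bar a}$. Taking the inner product with $\one$ gives the first identity, and applying $O_x$ gives the second.

(ii) The functions $p_a$ and $\alpha_a/P(a)$ are nonnegative with mean $1$, so \eqref{eq:norms} gives the upper bounds. By \eqref{eq:smooth}, $p_a=M\alpha_a/P(a)\ge\gamma$, and hence $O_xp_a\ge\beta$. It follows that $P(x|a)=\langle\one,O_xp_a\rangle\ge\beta$ and $\alpha_{ax}/P(ax)=O_xp_a/P(x|a)\ge\beta$. Also, $\alpha_\emptyset=\one$.

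(iii) Both $M$ and $O_x$ are contractions. The operator $A_a^*$ preserves nonnegativity, so $|A_a^*v|\le\|v\|_\infty\alpha_a$ pointwise. Now apply \eqref{eq:norms}.

(iv) We have $(\sum_xA_xu_x)(h)=\E[u_{X_1}(H_1)\mid H_0=h]$. Jensen's inequality gives $(\sum_xA_xu_x)^2\le\sum_xA_x(u_x^2)$ pointwise. Take the inner product with $\alpha_a\ge0$.
\end{proof}

\begin{lemma}\label{lem:normal}
Suppose that $\err_j\le\eta$ for all $j\le s+1$. For $|a|=s$, put
\[
\omega(a):=\|\hat p_a-R_sp_a\|+\|q(\cdot|a)-P(\cdot|a)\|.
\]
Then $\E_{a\sim P_s}[\omega(a)]\le10\kappa\eta$ and $d_{\mathrm{TV}}(P_{s+1},Q_{s+1})\le3(s+1)\sqrt m\,\eta$.
\end{lemma}

\begin{proof}
Let $\mathcal K$ be a closed convex set inside the ball of radius $\rho$ about $0$. Take $y\in\mathcal K$ and $\lambda>0$, and put $\hat y:=\mathrm{proj}_{\mathcal K}(\hat v/\hat\lambda)$ for a vector $\hat v$ and a number $\hat\lambda$. Then
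\begin{equation}\label{eq:ratio}
\lambda\|\hat y-y\|\le2\|\hat v-\lambda y\|+4\rho|\hat\lambda-\lambda|.
\end{equation}
Indeed, if $\hat\lambda\ge\lambda/2$, then $\|\hat y-y\|\le(\|\hat v-\lambda y\|+\rho|\hat\lambda-\lambda|)/\hat\lambda$. Otherwise, $\lambda\le2|\hat\lambda-\lambda|$ and $\|\hat y-y\|\le2\rho$.

By Lemma \ref{lem:basic}, we can apply \eqref{eq:ratio} with $\lambda=P(a)$ to both parts of \eqref{eq:normal}. Summing over $a$ gives
\[
\E\|\hat p_a-R_sp_a\|\le4\sqrt\kappa\,\eta,\qquad\E\|q(\cdot|a)-P(\cdot|a)\|\le6\eta,
\]
which proves the first claim. Coupling the two laws one symbol at a time gives
\[
d_{\mathrm{TV}}(P_{s+1},Q_{s+1})\le\frac12\sum_{j=0}^s\E_{a\sim P_j}\|q(\cdot|a)-P(\cdot|a)\|_1\le3(s+1)\sqrt m\,\eta.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:step1}
With $\poly(\Lambda,n,1/\delta)$ sequences, Step 1 succeeds with probability at least $1-\delta/(4T)$. If it succeeds and we identify $\Hs$ with $\R^k$ through $R$, then
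\[
\|\tilde A_x-A_x\Pi\|\le\nu,\qquad\|\tilde\one-\one\|\le\nu,\qquad\|\Pi^\perp U\|\le2 .
\]
\end{lemma}

\begin{proof}
The Powers--St{\o}rmer inequality \cite{ps} states that $\|G^{1/2}-\tilde G^{1/2}\|_F^2\le\|G-\tilde G\|_*$ for positive semidefinite matrices. Polar decompositions of $Z$ and $\tilde Z$ show that
\[
\|Z\tilde Z^\top\|_*=\|G^{1/2}\tilde G^{1/2}\|_*\ge\mathrm{tr}(G^{1/2}\tilde G^{1/2}).
\]
Both $G$ and $\tilde G$ have rank at most $k$, and $\|G-\tilde G\|_F\le2\|G-\hat G\|_F$ by the choice of $\tilde G$. Therefore,
\[
\min_R\|RZ-\tilde Z\|_F^2=\mathrm{tr}\,G+\mathrm{tr}\,\tilde G-2\|Z\tilde Z^\top\|_*\le\|G-\tilde G\|_*\le2\sqrt{2k}\,\|G-\hat G\|_F .
\]
All columns of $Z$ are vectors of tests of length at most $T$. With $J$ sequences, \eqref{eq:reflect} thus gives $\E\|G-\hat G\|_F\le(m+1)n/\sqrt J$. Markov's inequality proves the first claim.

The singular value decomposition gives $\tilde U(\Pi\tilde U)^\dagger=\Pi$, $\|(\Pi\tilde U)^\dagger\|\le1$, and $\|\Pi^\perp\tilde U\|\le1$. Hence,
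\[
\|\tilde A_x-A_x\Pi\|=\|(\tilde U_x-A_x\tilde U)(\Pi\tilde U)^\dagger\|\le\|\tilde U_x-A_xU\|+\|A_x(U-\tilde U)\|\le\nu .
\]
The other two bounds follow from $\|U-\tilde U\|_F\le\nu/2$.
\end{proof}

Within an iteration in which Step 1 succeeds, we always make this identification. In particular, $A_x^*=A_x^\top$, $\|\tilde A_x\|\le2$, and $\|\tilde\one\|\le2$.

\begin{lemma}\label{lem:step2}
Suppose that Step 1 succeeds.
\begin{enumerate}
\item[{\em (i)}] With $\poly(\Lambda,1/\delta)$ subgradient steps, Step 2 succeeds with probability at least $1-\delta/(4T)$.
\item[{\em (ii)}] If $\err_s\le\eta$ for all $s<t$, then $\min_{\mathcal L}\Phi\le\Lambda^2\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The function $\ell(\cdot;a)$ is the maximum of $0$ and the largest eigenvalues of symmetric matrices that are affine in $L$, so it is convex. Since $\|\tilde A\|^2\le4m$, $\|\hat p_a\|\le\sqrt\kappa$, and $q\ge\beta$, it is $5m\sqrt\kappa/\beta$-Lipschitz. Summing its subgradients over the prefixes of one sequence gives an unbiased subgradient of $\Phi$ of norm at most $\Lambda$. The set $\mathcal L$ is a product of Euclidean balls and has diameter at most $2\kappa\sqrt{mT}\le\Lambda$.

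On a convex set of diameter $D_1$, with stochastic subgradients bounded by $D_2$, the average of $J$ projected subgradient iterates with step size $D_1/(D_2\sqrt J)$ has expected suboptimality at most $D_1D_2/\sqrt J$ \cite{njls}. Markov's inequality now proves (i).

(ii) Let $L^\circ_{s,x}(p)$ be the operator of multiplication by the function $O_xR_s^{-1}p$, written in the current coordinates. It is symmetric and linear in $p$. By \eqref{eq:norms}, $\|L^\circ_{s,x}(p)\|_F\le\sqrt\kappa\|p\|$. Each $L^\circ_{s,x}$ therefore has Frobenius norm at most $\sqrt{k\kappa}\le\kappa$, and $L^\circ\in\mathcal L$.

Let $Y$ denote the matrices defined by $L^\circ$, and let $Y^\circ(a)$ be multiplication by $\alpha_a/P(a)$. Put $A_\Pi:=[A_x\Pi]_{x\in\X}$. For $|a|=s\le t-2$, Lemma \ref{lem:basic} gives
\begin{gather*}
Y^\circ(ax)=\frac{L^\circ_{s,x}(R_sp_a)}{P(x|a)},\qquad\beta I\preceq Y^\circ(ax)\preceq\kappa I,\\
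A_\Pi^\top Y^\circ(a)A_\Pi\preceq\bigoplus_xP(x|a)\,\Pi Y^\circ(ax)\Pi .
\end{gather*}
These are the exact versions of \eqref{eq:lmi1} and \eqref{eq:lmi2}, with $\ell=0$. We bound the effect of replacing each term by its estimate. Since $\|L^\circ_{s,x}(R_sp_a)\|\le\kappa$ and both conditional probabilities are at least $\beta$,
\[
\|Y(ax)-Y^\circ(ax)\|\le\frac{\kappa}{\beta^2}\,\omega(a),\qquad\|q(x|a)Y(ax)-P(x|a)Y^\circ(ax)\|\le\sqrt\kappa\,\omega(a).
\]
Set $\omega(a^-):=0$ when $a=\emptyset$, in which case $Y(a)=Y^\circ(a)=I$. From $\|A_\Pi\|\le\sqrt m$, $\|\tilde A\|\le2\sqrt m$, and $\|\tilde A-A_\Pi\|\le\sqrt m\,\nu$, we obtain
\[
\|\tilde A^\top Y(a)\tilde A-A_\Pi^\top Y^\circ(a)A_\Pi\|\le\frac{4m\kappa}{\beta^2}\,\omega(a^-)+3m\kappa\nu .
\]
Consequently, $\ell(L^\circ;a)\le\Lambda(\nu+\omega(a)+\omega(a^-))$. Lemma \ref{lem:normal} and $\nu\le\eta$ give $\Phi(L^\circ)\le21\kappa T\Lambda\eta\le\Lambda^2\eta$.
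\end{proof}

\subsection{Proof of Theorem \ref{thm:stable}}
Every context is either empty or of the form $a'x$ with $a'$ good. Thus, \eqref{eq:lmi2} gives
\begin{equation}\label{eq:Ybound}
\tfrac\beta2I\preceq Y(a)\preceq2\kappa I\qquad\text{for every context }a.
\end{equation}

{\bf One step from a good context.}
Let $a=\ctx(z)$ be good, and write $q_x:=q(x|a)$. For $v\in\R^k$, put $u_x:=(\Pi Y(ax)\Pi)^\dagger\tilde A_x^\top v/q_x$. This vector lies in the range of $\Pi$, and $B_x(z)v=q_xY(ax)u_x$. Therefore,
\[
\Sigma:=\sum_x\frac{\|B_x(z)v\|^2_{Y(ax)^{-1}}}{q_x}=\sum_xq_x\|u_x\|^2_{Y(ax)}=\Big\langle v,\sum_x\tilde A_xu_x\Big\rangle .
\]
By \eqref{eq:Ybound} and $q_x\ge\beta$, we have $\sum_x\|u_x\|^2\le2\Sigma/\beta^2$. Inequality \eqref{eq:lmi1} with $\ell\le1/\Lambda$ then gives
\[
\Big\|\sum_x\tilde A_xu_x\Big\|^2_{Y(a)}\le\Sigma+\frac{2\Sigma}{\Lambda\beta^2}\le\Big(1+\frac1T\Big)\Sigma .
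\]
The Cauchy--Schwarz inequality yields $\Sigma\le\|v\|_{Y(a)^{-1}}\sqrt{(1+1/T)\Sigma}$, that is,
\begin{equation}\label{eq:onestep}
\sum_x\frac{\|B_x(z)v\|^2_{Y(ax)^{-1}}}{q_x}\le\Big(1+\frac1T\Big)\|v\|^2_{Y(a)^{-1}} .
\end{equation}

{\bf Resets are rare.}
The theorem is trivial for $t=1$, so let $t\ge2$. Let $\zeta$ be the probability under $Q_{t-2}$ that some prefix of the word, possibly the empty or the entire one, is not good. Since Step 2 succeeds, Lemma \ref{lem:step2}(ii) gives $\Phi(L)\le2\Lambda^2\eta$. By Markov's inequality, the same event has probability at most $2\Lambda^3\eta$ under $P_{t-2}$. Lemma \ref{lem:normal} then gives
\[
\zeta\le2\Lambda^3\eta+3T\sqrt m\,\eta\le3\Lambda^3\eta\le\Lambda^{-12}.
\]

{\bf Many steps.}
Let $\|v\|=1$. Let $C_i$ be the prefix of $C$ of length $i$, and put
\[
a_i:=\ctx(zC_i),\qquad V_i:=\frac{B_{z,C_i}v}{Q^z(C_i)} .
\]
Both $B_x(zC_i)$ and the law of the next symbol depend on the history only through $a_i$. Hence, $(a_i,V_i)$ is a time-homogeneous Markov chain. Let $\tau$ be the first $i$ for which $a_i$ is not good, with $\tau=\infty$ if there is none. Iterating \eqref{eq:onestep} and using \eqref{eq:Ybound}, we find that, for $i\le j$,
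\[
\E\left[\|V_i\|^21_{\{\tau\ge i\}}\right]\le2\kappa\Big(1+\frac1T\Big)^i\frac2\beta\le\Lambda .
\]
H\"older's inequality now gives
\[
\E\left[\|V_j\|^{4/3}1_{\{\tau\ge j\}}\right]\le\Lambda^{2/3},\qquad\E\left[\|V_i\|^{4/3}1_{\{\tau=i\}}\right]\le\Lambda^{2/3}\Pr(\tau=i)^{1/3}.
\]
If $\tau=i<j$, then $a_{i+1}=\emptyset$ and $\|V_{i+1}\|\le(2/\beta)\|V_i\|\le\Lambda\|V_i\|$.

Let $S<\infty$ be the maximum of $\E\|V_j\|^{4/3}$ over unit vectors $v$ and $j\le t-1$ when $z=\emptyset$. Splitting according to $\tau$ and using the Markov property, we obtain, for every $z$ and $j$ in the statement,
\begin{equation}\label{eq:renew}
\E\|V_j\|^{4/3}\le\Lambda^{2/3}+\sum_{i<j}\Lambda^{2}\Pr(\tau=i)^{1/3}S\le\Lambda+\Lambda^3\Pr(\tau<j)^{1/3}S .
\end{equation}
When $z=\emptyset$, the context equals the history up to time $\tau$, so $\Pr(\tau<j)\le\zeta$. Thus, $S\le\Lambda+S/\Lambda$, which implies $S\le2\Lambda$. For arbitrary $z$, \eqref{eq:renew} then gives $\E\|V_j\|^{4/3}\le\Lambda+2\Lambda^4\le\Lambda^5$. Raising this to the power $3/4$ proves the first assertion. The second follows from $\sum_c\|B_{z,c}v\|=\E\|V_j\|$.
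\qed

\subsection{Proof of Theorem \ref{thm:error}}
Lemma \ref{lem:step1}, \eqref{eq:B}, and \eqref{eq:Ybound} give
\begin{equation}\label{eq:defect}
\|B_x(z)\|\le\frac{8\kappa}\beta,\qquad\|B_x(z)-A_x^\top\|\le\frac{9\kappa}\beta,\qquad\|\Pi(B_x(z)-A_x^\top)\|\le\nu .
\end{equation}
For $|z|\le t$, define the seminorm
\[
\Psi_z(v):=\sum_{w\in\X^{t-|z|}}|\langle\tilde\one,B_{z,w}v\rangle| .
\]
Apply Theorem \ref{thm:stable} to all symbols of $w$ but the last, and \eqref{eq:defect} to the last. This gives
\begin{equation}\label{eq:crude}
\sum_{w\in\X^{t-|z|}}\|B_{z,w}v\|\le\Lambda^5\|v\|,\qquad\Psi_z(v)\le2\Lambda^5\|v\| ,
\end{equation}
and both bounds are trivial if $|z|=t$. We now use two telescoping sums. The first shows that the unresolved directions hardly affect the filter's output. The second uses this fact to compare the filter with the true model.

{\bf The filter nearly ignores the range of $\Pi^\perp$.}
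Fix $z$ with $1\le|z|\le t$, and put $d:=t-|z|$ and $v:=\Pi^\perp e_i$. For $|c|\le d$, define
\[
f_c(w):=\mathrm{sign}\,\langle\tilde\one,B_{z,cw}v\rangle\quad(w\in\X^{d-|c|}),\qquad\rho(c):=\|\Pi^\perp u(f_c)\|\le1 .
\]
The tests $f_c$ are exactly those drawn in Step 4. Put
\[
F_j:=\sum_{c\in\X^j}\langle u(f_c),B_{z,c}v\rangle\qquad(0\le j\le d).
\]
Then $|F_0|\le\rho(\emptyset)$. For $|c|=d$, we have $u(f_c)=\mathrm{sign}\,\langle\tilde\one,B_{z,c}v\rangle\,\one$, so \eqref{eq:crude} gives $|F_d-\Psi_z(v)|\le\Lambda^5\nu$. For $|c|<d$, we have $u(f_c)=\sum_xA_xu(f_{cx})$, and hence
\[
F_{j+1}-F_j=\sum_{c\in\X^j}\sum_x\left\langle u(f_{cx}),(B_x(zc)-A_x^\top)B_{z,c}v\right\rangle .
\]
Splitting $u(f_{cx})$ by $\Pi$ and $\Pi^\perp$ and using \eqref{eq:defect}, we obtain
\[
|F_{j+1}-F_j|\le\sum_{c\in\X^j}\sum_x\Big(\nu+\frac{9\kappa}\beta\rho(cx)\Big)\|B_{z,c}v\| .
\]
Let $C_j$ be the prefix of length $j$ of a continuation drawn from $Q^z$. We have $Q^z(c)\le Q^z(cx)/\beta$. Since $|z|+j\le t-1$, H\"older's inequality and Theorem \ref{thm:stable} give
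\[
\sum_{c,x}\rho(cx)\|B_{z,c}v\|\le\frac1\beta\,\E\left[\rho(C_{j+1})\frac{\|B_{z,C_j}v\|}{Q^z(C_j)}\right]\le\frac{\Lambda^4}\beta\left(\E[\rho(C_{j+1})^4]\right)^{1/4}.
\]
We now sum over $j$, using $\rho\le1$, $m\le\Lambda$, and $9\kappa/\beta^2\le\Lambda$. The result is
\[
\Psi_z(\Pi^\perp e_i)\le\Lambda^5\sum_{j=0}^{t-|z|}\left(\nu+\left(\E[\rho(C_j)^2]\right)^{1/4}\right),
\]
where the term $j=0$ accounts for $|F_0|$ and $|F_d-\Psi_z(v)|$. Since $|\mathcal I|\le kT^2\le\Lambda$, Jensen's inequality and the definition of $\Delta$ imply that
\begin{equation}\label{eq:ignore}
\sum_{s=1}^t\sum_{i=1}^k\E_{z\sim P_s}\left[\Psi_z(\Pi^\perp e_i)\right]\le\Lambda^6(\nu+\Delta^{1/4}).
\end{equation}

{\bf Comparison with the true model.}
Now let $v$ be any unit vector. For a nonempty word $z=z^-x$, put
\[
y_z:=(B_x(z^-)-A_x^\top)A_{z^-}^\top v .
\]
Let $w\in\X^t$, and write $w_{\le s}$ and $w_{>s}$ for its first $s$ symbols and the remainder. The vectors $B_{w_{\le s},w_{>s}}A_{w_{\le s}}^\top v$ equal $B_{\emptyset,w}v$ at $s=0$ and $A_w^\top v$ at $s=t$. Taking successive differences gives
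\[
(B_{\emptyset,w}-A_w^\top)v=\sum_{s=1}^tB_{w_{\le s},w_{>s}}\,y_{w_{\le s}} .
\]
Lemma \ref{lem:basic} gives $\|A_{z^-}^\top v\|\le\kappa P(z)/\beta$. By \eqref{eq:defect}, it follows that $\|y_z\|\le\Lambda^2P(z)$ and $\|\Pi y_z\|\le\nu\Lambda P(z)$. Write $y_z=\Pi y_z+\sum_i\langle y_z,e_i\rangle\Pi^\perp e_i$. Then \eqref{eq:crude} and \eqref{eq:ignore} give
\begin{align*}
\sum_{w\in\X^t}|\langle\tilde\one,(B_{\emptyset,w}-A_w^\top)v\rangle|
&\le\sum_{s=1}^t\sum_{z\in\X^s}\Psi_z(y_z)\\
&\le\sum_{s=1}^t\E_{z\sim P_s}\Big[2\Lambda^6\nu+\Lambda^2\sum_{i=1}^k\Psi_z(\Pi^\perp e_i)\Big]
\le2\Lambda^8(\nu+\Delta^{1/4}).
\end{align*}
Also, $\sum_w|\langle\tilde\one-\one,A_w^\top v\rangle|\le\kappa\nu$ by Lemma \ref{lem:basic}(iii). Recall that $\langle\hat g_w,v\rangle=\langle\tilde\one,B_{\emptyset,w}v\rangle$ and $\langle g_w,v\rangle=\langle\one,A_w^\top v\rangle$. Summing over $v=e_1,\ldots,e_k$ therefore gives
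\[
\sum_w\|\hat g_w-g_w\|\le3k\Lambda^8(\nu+\Delta^{1/4}).
\]
Finally, $|\hat P(w)-P(w)|\le2\|\hat g_w-g_w\|+\nu\|g_w\|$, and $\sum_w\|g_w\|\le\sqrt\kappa$ by \eqref{eq:norms}. The error of the candidate is thus at most $10k\Lambda^8(\nu+\Delta^{1/4})\le\Lambda^9(\nu+\Delta^{1/4})$.
\qed

\subsection{Proof of Theorem \ref{thm:main}}
{\bf Accuracy.}
Fix a stage $t$, and condition on the earlier stages, assuming that $\err_s\le\eta$ for all $s<t$. Put $u_n:=u(f_n)$, and define operators on $\Hs$ by $W_n:=I+\sum_{i\le n}u_iu_i^*$.

Suppose that Step 1 succeeds in iteration $n$. In the coordinates of that iteration, put $y:=\Pi^\perp u_{n+1}$. Lemma \ref{lem:step1} gives $\|y\|_{W_n}^2=\|y\|^2+\|U^\top y\|^2\le5\|y\|^2$. Hence,
\[
\|y\|^2=\langle y,u_{n+1}\rangle\le\sqrt5\,\|y\|\,\|u_{n+1}\|_{W_n^{-1}} .
\]
We have $\|u_{n+1}\|_{W_n^{-1}}\le1$, and $\lambda\le2\log(1+\lambda)$ for $\lambda\in[0,1]$. Therefore,
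\[
\|y\|^2\le10\log\left(1+\|u_{n+1}\|^2_{W_n^{-1}}\right)=10\log\frac{\det W_{n+1}}{\det W_n}.
\]
The last expression does not depend on the coordinates and is nonnegative in every iteration. Moreover, $\det W_1\ge1$ and $\det W_{N+1}\le(N+2)^k$.

Let $\mathcal E_n$ be the event that Steps 1 and 2 succeed in iteration $n$. It is determined before Step 4. Let $\Delta_n$ be the value of $\Delta$ on $\mathcal E_n$, and $0$ otherwise. Summing over $n$ and taking expectations gives
\[
\sum_{n=1}^N\E[\Delta_n]\le10k\log(N+2).
\]
Let $n^\star$ be the selected iteration. By \eqref{eq:N} and Markov's inequality, $\Pr(\Delta_{n^\star}>\nu^4)\le\delta/(2T)$. By Lemmas \ref{lem:step1} and \ref{lem:step2}(i), $\mathcal E_{n^\star}$ fails with probability at most $\delta/(2T)$. Outside these two events, Theorem \ref{thm:error} gives
\[
\err_t\le2\Lambda^9\nu=2\Lambda^{-17}\le\eta .
\]
By induction, $\err_t\le\eta$ for all $t\le T$ with probability at least $1-\delta$. Lemma \ref{lem:normal} then gives $d_{\mathrm{TV}}(P_T,Q_T)\le3T\sqrt m\,\eta\le\epsilon/2$. Smoothing contributes at most another $\epsilon/2$.

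{\bf Complexity.}
The numbers $\Lambda$ and $N$ and the sample sizes of Steps 1 and 2 are polynomial in $\kappa,m,T,1/\epsilon,1/\delta$. Each smoothed sequence uses at most $2T+1$ input sequences. It remains to check that the recursively defined estimates and tests can be evaluated efficiently.

Write $D(a):=(\hat p_a,q(\cdot|a))$. For each iteration, store $\Pi$, $\tilde A$, $\tilde\one$, $L$, and the random choices of Step 4. In stage $t$, the context of $z$ and the matrices $B_x(z)$ {\em for all $x\in\X$} can be computed in polynomial time from these data and from the values $D(a)$ on factors $a$ of $z$ with $|a|\le t-2$.

It follows that all the numbers $\hat P(ax)$, $x\in\X$, which belong to stage $|a|+1$, require $D$ only on strictly shorter factors of $a$. Likewise, $\hat P(a)$, $\hat P(\bar a)$, and $\hat g_{\bar a}$ require $D$ only on strictly shorter factors of $a$ and $\bar a$. Thus, $D(a)$ is computable in polynomial time from those values.

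For a word $w$ of length at most $T$, the factors of $w$ and $\bar w$ form a set of $O(T^2)$ words that is closed under reversal and under taking factors. We compute the required values of $D$ on this set in order of increasing length. This evaluates $q$, each subgradient in Step 2, and each test in polynomial time. For a test from Step 4, we apply the procedure to the word $zcw$, which has length $t$.
\qed

\subsection{Proof of Theorem \ref{thm:pred}}
In this proof, $P$ refers to the original HMM.

(i) Put $T:=\lceil2\epsilon^{-1}\log k\rceil$. We first recall the argument of \cite{sklv18}. By stationarity, $h_n$ is nonincreasing. The past and the future are independent given $H_0$, so their mutual information is at most $\log k$. Hence, for every $n$,
\[
T(h_{T-1}-h_n)\le\sum_{s=0}^{T-1}(h_s-h_{n+s})=I(X_{1-n}\cdots X_0;X_1\cdots X_T)\le\log k .
\]
With $s:=\min\{n,T-1\}$, this gives $h_s\le h_n+\epsilon/2$.

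Put $\xi:=\epsilon/(8m)$, and run Algorithm \ref{algo:1} with accuracy $\xi^2/4$. After $n$ symbols, let $a$ consist of the last $s$ of them, and predict with $r(\cdot|a):=(1-\xi)q(\cdot|a)+\xi/m$. On the success event of Theorem \ref{thm:main},
\[
\E_{a\sim P_s}\|P(\cdot|a)-q(\cdot|a)\|_1\le\|P_{s+1}-Q_{s+1}\|_1+\|P_s-Q_s\|_1\le\xi^2 .
\]
The Kullback--Leibler divergence is at most the $\chi^2$ divergence, and $r\ge\xi/m$. Therefore,
\[
\E_{a\sim P_s}\left[\mathrm{KL}(P(\cdot|a)\,\|\,r(\cdot|a))\right]\le\frac m\xi\,\E_{a\sim P_s}\left[2\|P(\cdot|a)-q(\cdot|a)\|_1+2\xi^2\right]\le4m\xi=\frac\epsilon2 .
\]
The expected loss is thus at most $h_s+\epsilon/2\le h_n+\epsilon$.

(ii) Put $d:=2\log_2k$. A maximal binary linear code of length $d$ with minimum distance greater than $d/10$ has covering radius at most $d/10$. A Hamming ball of this radius has at most $2^{0.47d}$ points, so the code has dimension at least $d/2$. Let $\mathcal C$ be the dual of a subcode of dimension $d/2$. Then $|\mathcal C|=k$, and any set of at most $d/10$ coordinates of a uniform element of any coset of $\mathcal C$ is uniformly distributed.

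For each coset, take the HMM whose hidden state $\theta$ is uniform on the coset and never changes. At each step, it emits $(i,\theta_i)$, where $i$ is uniform on $\{1,\ldots,d\}$. This HMM satisfies (C1) and (C2) with $\kappa=k$ and $m=2d$. Sequences of length $b\le d/10$ have the same law for all cosets. Hence, so does the learner's output. It suffices to show that any fixed predictor $r$ is $\frac1{10}$-optimal for at most a fraction $k^{-1/10}$ of the cosets.

Suppose that this fraction is $\phi>0$, and put $n:=2d$. Let $P'$ be the law of $X_1\cdots X_n$ averaged over these cosets, and let $P''$ be the average over all cosets. Then $P'\le P''/\phi$. On the support of $P''$, we have $-\log P''=n\log d+K\log2$, where $K$ is the number of distinct indices in the word. For every coset, $\E[K]\ge(1-e^{-2})d$. The total expected loss of $r$ over $n$ steps under $P'$ is at least the entropy of $P'$, and hence at least
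\[
n\log d+(1-e^{-2})d\log2-\log(1/\phi).
\]
For a single coset, the entropy of $X_1\cdots X_n$ is at most $n\log d+\frac d2\log2$. By $\frac1{10}$-optimality, the same total loss is therefore at most $n\log d+\frac d2\log2+\frac n{10}$. Comparing the two bounds gives
\[
\log\frac1\phi\ge\Big(\frac12-e^{-2}\Big)d\log2-\frac d5\ge\frac d{20},
\]
and so $\phi\le2^{-d/20}=k^{-1/10}$.
\qed

\end{document}
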